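# A One-Inequality Proof that Nonlinear Relaxation Labeling Increases Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelillo showed that, for nonnegative symmetric compatibilities, every well-defined step of the Rosenfeld-Hummel-Zucker relaxation algorithm strictly increases the average local consistency, unless it starts at a fixed point. His proof invokes the Baum-Eagon inequality. We give a direct proof in a few lines, by summing the inequality $xy+1/x+1/y\ge 3$ over pairs of labels. It covers boundary labelings and strictness, and needs neither Hölder's inequality nor Jensen's, nor logarithms. The argument extends to the whole segment between successive iterates, and to all polynomials with nonnegative coefficients. For completeness, we also prove directly that strictly consistent labelings are asymptotically stable whenever the compatibilities are nonnegative.

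**Keywords:** relaxation labeling, growth transformations, Baum-Eagon inequality, arithmetic and geometric means, Liapunov functions

## 1. Introduction

The nonlinear relaxation algorithm of Rosenfeld, Hummel and Zucker [1] multiplies the weight of each label by the support it receives from its context, and then normalizes. It was proposed in 1976 as a heuristic, seven years before Hummel and Zucker [2] supplied a theory of consistent labelings. Pelillo [3] connected the two. His main result [3, Theorem 5.1] says that, for nonnegative symmetric compatibilities, the algorithm strictly increases the average local consistency until it reaches a fixed point. He obtained this by recognizing the algorithm as an instance of the transformation of Baum and Eagon [4], who had generalized work of Blakley [5]. A theorem of Baum and Sell [6] then gave the increase along the entire step. All the analytical work thus lies in the quoted inequalities, and it is with their proofs that a new proof should be compared.

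Two lines of argument are known to us. The first works with powers. Baum and Eagon apply Hölder's inequality, estimate one of the resulting factors by the weighted inequality of the arithmetic and geometric means, and finally evaluate a weighted sum of the ratios of old to new coordinates. The case of a single object is older, and expresses the increase of mean fitness in population genetics [7–9]. For that case Kingman [10] gave a short proof by convexity. Another uses Hölder's inequality with reciprocals of row sums, as in the proof that the three-edge path satisfies Sidorenko's inequality (see [11, Chap. 5]).

The second line works with logarithms, and goes back to Baum, Petrie, Soules and Weiss [12] (see also [13]). Jensen's inequality bounds the objective from below by an auxiliary function, and Gibbs' inequality shows that the update increases this function. This is the simplest earlier proof of the full theorem that we know. Related termwise bounds on monomials are used by Lange and Zhou [14] in geometric programming.

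Both lines require two estimates in succession, and the purpose of this paper is to show that one is enough. If a step multiplies two label weights by $x$ and $y$, it multiplies their joint contribution to the consistency by $xy$. Weighted by these contributions, $1/x$ and $1/y$ each have mean at most one. Since $xy+1/x+1/y\ge3$, the mean of $xy$ is at least one, which is the theorem. The evaluation of the mean reciprocal is the last step of Baum and Eagon's proof, and the credit for it is theirs. Our contribution is to use it additively, which removes the rest of the apparatus. The theorems themselves are not new.

Section 2 fixes the notation and Section 3 proves the elementary inequality we need. Section 4 contains the proof of the main theorem. Section 5 treats stability and limits without symmetry, and Section 6 treats higher-order schemes. Section 7 compares the proof with its predecessors. No result from the literature is assumed.

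## 2. Relaxation Labeling and Consistency

There are $n$ objects and $m\ge2$ labels. We use single letters $a=(i,\lambda)$ and $b=(j,\mu)$ for object-label pairs. A *labeling* is a point of
$$
\mathbb K=\Big\{p\in\mathbb R^{nm} : p_a\ge0 \text{ for all } a,\quad \sum_\lambda p_{(i,\lambda)}=1 \text{ for all } i\Big\}.
$$
The *compatibility matrix* $R=(r_{ab})$ is nonnegative throughout, and is *symmetric* if $r_{ab}=r_{ba}$. The *support* of $a$ and the *average local consistency* are
$$
q_a(p)=\sum_b r_{ab}p_b,\qquad A(p)=\sum_{a,b}r_{ab}p_ap_b .
$$
Let $k_i(p)=\sum_\lambda p_{(i,\lambda)}q_{(i,\lambda)}(p)$, and write $k_a=k_i$ when $a=(i,\lambda)$. We omit the argument $p$ when it is clear. The *relaxation operator* $\mathcal T$ sends $p$ to the labeling $p'$ given by
$$
p'_a=p_aq_a/k_a. \tag{1}
$$
It is defined and continuous wherever all the $k_i$ are positive. As in [3], we apply it only at such points. Since the weights of each object sum to one,
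$$
\sum_a p_ak_a=\sum_i k_i=\sum_a p_aq_a=A(p). \tag{2}
$$

A labeling is *consistent* [2] if no object can raise its mean support by redistributing its weight while the supports are held fixed. Equivalently, $q_a\le k_a$ for every $a$. It is *strictly consistent* if each object puts all its weight on one label, and that label has strictly greater support than every other label of the object.

## 3. An Elementary Inequality

We need the inequality of the arithmetic and geometric means in its unweighted form. We recall a classical proof (see [15, Chap. 1]).

**Lemma 3.1.** *If $N$ positive numbers have product $1$, then their sum exceeds $N$, unless all of them equal $1$.*

**Proof:** If they are not all $1$, two of them satisfy $\alpha<1<\beta$. Replacing these two by $1$ and $\alpha\beta$ preserves the product, increases the number of ones, and lowers the sum by $(1-\alpha)(\beta-1)>0$. After finitely many replacements all the numbers are $1$, and the sum is $N$. □

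The main theorem uses only the case $N=3$: for $x,y>0$,
$$
xy+\frac1x+\frac1y\ \ge\ 3,\qquad\text{with equality only if } x=y=1. \tag{3}
$$

## 4. Symmetric Relaxation Increases Consistency

The following is Theorem 5.1 of [3], in its strict form.

**Theorem 4.1.** *Let $R$ be nonnegative and symmetric, and let $p\in\mathbb K$ be any labeling at which $p'=\mathcal T(p)$ is defined. Then $A(p')>A(p)$, unless $p'=p$.*

**Proof:** Put $w_{ab}=r_{ab}p_ap_b$ and $S=\{a:p'_a>0\}$. The matrix $w$ is nonnegative and symmetric, with row sums $p_aq_a$, so it vanishes outside $S\times S$. For $a\in S$ put $x_a=p'_a/p_a=q_a/k_a>0$. With all indices ranging over $S$, symmetry and (2) give
$$
\sum_{a,b}\frac{w_{ab}}{x_b}=\sum_{a,b}\frac{w_{ab}}{x_a}=\sum_a\frac{p_aq_a}{x_a}=\sum_a p_ak_a\le A(p). \tag{4}
$$
Since $\sum w_{ab}=A(p)$ and $\sum w_{ab}x_ax_b=A(p')$, it follows from (3) that
$$
A(p')+2A(p)\ \ge\ \sum_{a,b}w_{ab}\Big(x_ax_b+\frac1{x_a}+\frac1{x_b}\Big)\ \ge\ 3A(p). \tag{5}
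$$
If $p'\ne p$, then $p'_a>p_a$ for some $a$, because both vectors have coordinate sum $n$. For this $a$ we have $x_a>1$, and row $a$ of $w$ has a positive entry. The last inequality in (5) is then strict. □

The inequality in (4) merely accounts for labels whose weight drops to zero in this step. When there are none it is an equality, so (3) is the only real estimate in the proof.

The step can also be repeated indefinitely. Since $k_i(p)>0$, each object $i$ has a pair $a=(i,\lambda)$ with $w_{ab}>0$ for some $b$. Then $a,b\in S$, and so $k_i(p')\ge r_{ab}p'_ap'_b>0$. Thus the whole trajectory is defined, $\mathcal T$ is a growth transformation for $A$, and $-A$ is a strict Liapunov function.

The same proof yields the stronger statement for which [3] appeals to Baum and Sell.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, let $v=(1-\eta)p+\eta p'$ with $0<\eta\le1$. Then $A(v)>A(p)$, unless $p'=p$.*

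**Proof:** For $a\in S$ put $y_a=v_a/p_a=1-\eta+\eta x_a$. We have
$$
\frac1{y_a}\le 1-\eta+\frac{\eta}{x_a}, \tag{6}
$$
because $y_a$ times the right-hand side equals $1+\eta(1-\eta)(x_a-1)^2/x_a$. Hence (4) gives $\sum w_{ab}/y_b=\sum w_{ab}/y_a\le A(p)$. Also $\sum w_{ab}y_ay_b\le A(v)$, since the left-hand side consists of terms of $A(v)$. Therefore (5) holds with $v$ and $y$ in place of $p'$ and $x$. Strictness follows as before, since $x_a>1$ implies $y_a>1$. □

## 5. Relaxation without Symmetry

In [3], the asymptotic stability of strictly consistent labelings is deduced from Liapunov's theorem in the symmetric case (Theorem 5.2 there). In the general case (Theorem 6.4 there) it is deduced from a spectral computation of Elfving and Eklundh [16]. Both statements can be read directly from (1). The two arguments of this section are standard for replicator dynamics in evolutionary game theory (see, e.g., [17]), and we include them to complete the dynamical picture.

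**Theorem 5.1.** *Let $R$ be nonnegative and let $e$ be strictly consistent. There exist $\delta>0$ and $0<\theta<1$ such that, for $p\in\mathbb K$ with $\|p-e\|_1<\delta$, all iterates of $p$ are defined and*
$$
\|\mathcal T^t(p)-e\|_1\le\theta^t\|p-e\|_1\qquad(t\ge0).
$$
*In particular, $e$ is an asymptotically stable fixed point.*

**Proof:** Let $Z=\{a:e_a=0\}$, so that $\|p-e\|_1=2\sum_{a\in Z}p_a$ for all $p\in\mathbb K$. Strict consistency gives $0\le q_a(e)<k_a(e)$ for $a\in Z$. In particular, every $k_i(e)$ is positive. By continuity there are $\delta>0$ and $0<\theta<1$ such that $\|p-e\|_1<\delta$ implies $k_i(p)>0$ for all $i$ and $q_a(p)\le\theta k_a(p)$ for all $a\in Z$. Summing (1) over $Z$ gives $\|\mathcal T(p)-e\|_1\le\theta\|p-e\|_1$, and the claim follows by induction. □

The next statement is Theorem 6.3 of [3]. The proof below allows for weights that tend to zero without ever reaching it.

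**Theorem 5.2.** *Let $R$ be nonnegative, and let $p^{(0)}\in\mathbb K$ have all coordinates positive. If the iterates $p^{(t)}=\mathcal T^t(p^{(0)})$ are defined and converge to $p^*$, then $p^*$ is consistent.*

**Proof:** Suppose that $q_a(p^*)>k_a(p^*)$ for some $a$. Then $r_{ab}p^*_b>0$ for some $b$. A zero weight stays zero under (1), so $p^{(t)}_b>0$ for all $t$. Hence $q_a(p^{(t)})>0$ for all $t$, and by induction $p_a^{(t)}>0$ for all $t$. By continuity there is $\rho>1$ such that $q_a(p^{(t)})\ge\rho\,k_a(p^{(t)})$ for all large $t$. Then (1) forces $p^{(t)}_a\to\infty$, which is impossible. □

## 6. Higher-Order Compatibilities

For a monomial of degree $d$, we apply Lemma 3.1 to the $d+1$ numbers $y_1\cdots y_d,\ 1/y_1,\dots,1/y_d$. This gives, for positive $y_j$,
$$
y_1\cdots y_d-1\ \ge\ \sum_{j=1}^d\Big(1-\frac1{y_j}\Big), \tag{7}
$$
with equality only if every $y_j$ is $1$. With (7) in place of (3), the argument of Section 4 proves the growth theorems of Baum-Eagon and Baum-Sell together. Homogeneity plays no role.

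**Theorem 6.1 (Baum-Eagon [4], Baum-Sell [6]).** *Let $P$ be a polynomial with nonnegative coefficients and let $p\in\mathbb K$. Put $q_a=\partial P(p)/\partial p_a$, suppose that every $k_i=\sum_\lambda p_{(i,\lambda)}q_{(i,\lambda)}$ is positive, and define $p'$ by (1). If $p'\ne p$ and $0<\eta\le1$, then $v=(1-\eta)p+\eta p'$ satisfies $P(v)>P(p)$.*

**Proof:** Write $P(z)=\sum_\gamma c_\gamma z_{a_1}\cdots z_{a_d}$ with $c_\gamma\ge0$. Here $\gamma=(a_1,\dots,a_d)$ ranges over finitely many tuples, whose lengths may differ and whose entries may repeat. Let $w_\gamma=c_\gamma p_{a_1}\cdots p_{a_d}$. Differentiation gives
$$
p_aq_a=\sum_\gamma w_\gamma\,\#\{j:a_j=a\}. \tag{8}
$$
Define $S$, $x_a$ and $y_a$ as in Section 4. By (8), $S$ consists exactly of the entries of the tuples with $w_\gamma>0$. Discard the other terms, which are zero at $p$ and nonnegative at $v$. Using (7), (8) and (6) in turn, we get
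$$
\begin{aligned}
P(v)-P(p)&\ge\sum_{w_\gamma>0}w_\gamma\,(y_{a_1}\cdots y_{a_d}-1)\\
&\ge\sum_{a\in S}p_aq_a\Big(1-\frac1{y_a}\Big)\ \ge\ \eta\sum_{a\in S}p_a(q_a-k_a).
\end{aligned}
$$
The last sum is nonnegative, since $\sum_{a\in S}p_aq_a=\sum_ik_i\ge\sum_{a\in S}p_ak_a$. As $p'\ne p$, some $a\in S$ has $y_a>1$, so the second inequality is strict. □

A relaxation scheme of order $K$ has nonnegative coefficients $r_{a_1\cdots a_K}$, supports
$$
q_a=\sum_{a_2,\dots,a_K}r_{aa_2\cdots a_K}\,p_{a_2}\cdots p_{a_K},
$$
and consistency $A=\sum_ap_aq_a$. The symmetry condition of [3, Section 7] requires that the coefficients of the $K$ cyclic shifts of any tuple sum to $K$ times the coefficient of that tuple. By the product rule, it implies $\partial A/\partial p_a=Kq_a$. The factor $K$ cancels in (1), so Theorem 6.1 with $P=A$ extends Theorems 4.1 and 4.2 to every such scheme.

## 7. Summary and Discussion

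We have proved Pelillo's theorem by taking one weighted sum of inequality (3). To see what has been saved, it helps to write the two earlier proofs in the notation of Section 4. That of Baum and Eagon becomes
$$
A(p)\le A(p')^{1/3}\Big(\sum_{a,b}\frac{w_{ab}}{\sqrt{x_ax_b}}\Big)^{2/3},
\qquad
\frac1{\sqrt{x_ax_b}}\le\frac12\Big(\frac1{x_a}+\frac1{x_b}\Big),
$$
followed by (4). Our proof keeps (4) and one use of the inequality of the means, and dispenses with Hölder's inequality. The exponents in that step depend on the degree, which is why removing it also removes the need for homogeneity.

The logarithmic proof becomes
$$
\log\frac{A(p')}{A(p)}\ \ge\ \sum_{a,b}\frac{w_{ab}}{A(p)}\log(x_ax_b)
=\frac{2}{A(p)}\sum_ik_i\sum_\lambda p'_{(i,\lambda)}\log\frac{p'_{(i,\lambda)}}{p_{(i,\lambda)}}\ \ge\ 0.
$$
It uses Jensen's inequality over pairs of labels, a regrouping like (4), and Gibbs' inequality for each object. Both estimates can be reduced to $\log s\le s-1$, and the argument then rests on the chain
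$$
xy-1\ \ge\ \log x+\log y\ \ge\ 2-\frac1x-\frac1y.
$$
The two ends of this chain form (3), which Lemma 3.1 proves by arithmetic alone. The auxiliary function in the middle is therefore unnecessary for the theorem. It remains useful if one wants a lower bound on the gain in terms of relative entropy.

Finally, the one estimate that remains is a limiting case of the theorem itself. Given $x,y>0$ and a small $\varepsilon>0$, take two objects with two labels each, and denote their object-label pairs by $a,\bar a$ and $b,\bar b$. Set $p_a=\varepsilon/x$ and $p_b=\varepsilon/y$, and let the only nonzero compatibilities be
$$
r_{ab}=r_{ba}=\frac{xy}{\varepsilon},\qquad
r_{\bar a\bar a}=\frac{1-\varepsilon}{(1-\varepsilon/x)^2},\qquad
r_{\bar b\bar b}=\frac{1-\varepsilon}{(1-\varepsilon/y)^2}.
$$
Then $k_1=k_2=1$ and $p'_a=p'_b=\varepsilon$, so that
$$
A(p')-A(p)=2\varepsilon\Big(xy+\frac1x+\frac1y-3\Big)+O(\varepsilon^2).
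$$
Any proof of Theorem 4.1 therefore also establishes $xy+1/x+1/y\ge3$. Section 4 shows that this inequality, with its equality case, is all that is needed.

## References

1. A. Rosenfeld, R.A. Hummel, and S.W. Zucker, "Scene labeling by relaxation operations," *IEEE Trans. Syst. Man Cybern.*, Vol. 6, pp. 420–433, 1976.
2. R.A. Hummel and S.W. Zucker, "On the foundations of relaxation labeling processes," *IEEE Trans. Pattern Anal. Machine Intell.*, Vol. 5, pp. 267–287, 1983.
3. M. Pelillo, "The dynamics of nonlinear relaxation labeling processes," *J. Math. Imaging Vision*, Vol. 7, pp. 309–323, 1997.
4. L.E. Baum and J.A. Eagon, "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology," *Bull. Amer. Math. Soc.*, Vol. 73, pp. 360–363, 1967.
5. G.R. Blakley, "Homogeneous nonnegative symmetric quadratic transformations," *Bull. Amer. Math. Soc.*, Vol. 70, pp. 712–715, 1964.
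6. L.E. Baum and G.R. Sell, "Growth transformations for functions on manifolds," *Pacific J. Math.*, Vol. 27, pp. 211–227, 1968.
7. H.P. Mulholland and C.A.B. Smith, "An inequality arising in genetical theory," *Amer. Math. Monthly*, Vol. 66, pp. 673–683, 1959.
8. P.A.G. Scheuer and S.P.H. Mandel, "An inequality in population genetics," *Heredity*, Vol. 13, pp. 519–524, 1959.
9. F.V. Atkinson, G.A. Watterson, and P.A.P. Moran, "A matrix inequality," *Quart. J. Math.*, Vol. 11, pp. 137–140, 1960.
10. J.F.C. Kingman, "On an inequality in partial averages," *Quart. J. Math.*, Vol. 12, pp. 78–80, 1961.
11. Y. Zhao, *Graph Theory and Additive Combinatorics*, Cambridge University Press: Cambridge, 2023.
12. L.E. Baum, T. Petrie, G. Soules, and N. Weiss, "A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains," *Ann. Math. Statist.*, Vol. 41, pp. 164–171, 1970.
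13. S.E. Levinson, L.R. Rabiner, and M.M. Sondhi, "An introduction to the application of the theory of probabilistic functions of a Markov process to automatic speech recognition," *Bell Syst. Tech. J.*, Vol. 62, pp. 1035–1074, 1983.
14. K. Lange and H. Zhou, "MM algorithms for geometric and signomial programming," arXiv:1007.2371, 2010.
15. E.F. Beckenbach and R. Bellman, *Inequalities*, Springer-Verlag: Berlin, 1961.
16. T. Elfving and J.-O. Eklundh, "Some properties of stochastic labeling procedures," *Comput. Graph. Image Processing*, Vol. 20, pp. 158–170, 1982.
17. J.W. Weibull, *Evolutionary Game Theory*, MIT Press: Cambridge, MA, 1995.
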